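# How many moments of a unimodal population can be estimated?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call the first $2m$ moments consistently estimated if the resulting estimate of $Ep(X)$ has vanishing relative error, uniformly over nonnegative polynomials $p$ of degree at most $2m$. For every unimodal density with finite moments, we find a necessary and sufficient condition on $m=m_n$ for the moments of a sample of size $n$ to have this property. When it fails, no estimator is consistent both for the population and for its truncation at the extreme quantiles. Up to a factor $1\pm\delta$ in $m$, the condition is that $n$ times the smallest weight of the population's $(m+1)$-point Gauss quadrature tends to infinity. The critical number of moments is asymptotically $\log n$ for normal populations and $\frac12\log n$ for gamma populations. For log-concave densities a nearly optimal number can be chosen from the data. For every population, at most $o(n/\log n)$ sample moments are consistent in this sense.

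*MSC:* primary 62G20; secondary 42C05, 60B20

*Keywords:* Sample moments; Consistency; Unimodality; Gauss quadrature; Christoffel function

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent observations from a distribution $F$ whose moments $\alpha_j=\int x^j\,dF$ all exist. Kagan and Nagaev (2001) asked how fast the number $k$ of estimated moments may grow with $n$. They judged the first $k$ sample moments by their largest absolute error. Under Bernstein's condition $|\alpha_j|\le j!H^j$, this error tends to zero for
$$k\le(1-\delta)\frac{\log n}{2\log\log n}.$$
If $|\alpha_j|\sim j!H^j$, then $1-\delta$ cannot be replaced by $1+\delta$.

This leaves open what happens for other populations and other estimators. Moreover, absolute error depends on the unit of measurement: it allows all moments of the uniform distribution on $(0,1/2)$, but only $O(\log n)$ moments of that on $(0,2)$. We therefore use a different criterion, which is free of location and scale.

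Let $F$ have at least $m+1$ points of support, let $\hat\alpha_1,\dots,\hat\alpha_{2m}$ be any estimators, and let $\hat\alpha_0=1$. For $p(x)=\sum c_jx^j$ write $\hat\alpha(p)=\sum c_j\hat\alpha_j$, and put
$$\Delta_m(\hat\alpha,F)=\sup\left\{\left|\frac{\hat\alpha(p)}{\int p\,dF}-1\right|:\ p\ge0\text{ on }\mathbb R,\ p\not\equiv0,\ \deg p\le2m\right\}.\tag{1}$$
For the sample moments we denote this loss by $\Delta_{n,m}$. It is nondecreasing in $m$. We call the first $k=2m_n$ sample moments *consistent* if $\Delta_{n,m_n}\to0$ in probability.

A nonnegative polynomial is a sum of two squares, so (1) is the operator norm of $\mathbf H^{-1/2}\hat{\mathbf H}\mathbf H^{-1/2}-I$, where $\mathbf H=(\alpha_{i+j})_{0\le i,j\le m}$ and $\hat{\mathbf H}=(\hat\alpha_{i+j})$. The loss bounds the relative error of all even moments up to order $2m$, about every centre. It also controls the stability of polynomial regression.

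We show in Section 2 that for every unimodal density there is only one obstacle to consistency: some nonnegative polynomial may draw a noticeable part of its mean from the two tails of probability $1/n$. This obstacle can be read off from the moments. Let $w_m$ be the smaller of the two outermost weights in the $(m+1)$-point Gauss quadrature of $F$, a function of $\alpha_1,\dots,\alpha_{2m+1}$. Up to a factor $1\pm\delta$ in $m$, the first $2m$ sample moments of a unimodal density are consistent exactly when
$$nw_m\to\infty.$$
No smoothness or regularity of the tails is assumed, and all constants are absolute.

It is useful to compare this with earlier work. The relative error of a single moment of growing order was studied, for regular tails, by Ben Arous et al. (2005) and Angeletti et al. (2012). The loss $\Delta_{n,m}$ appears in the theory of least squares. Cohen et al. (2013) showed that it is small when $n$ is large compared with $\log m$ times the supremum of the reciprocal Christoffel function over the support. For Jacobi weights, Xu and Zhang (2024) proved that the resulting power of $m$ cannot be lowered, following the work of Adcock et al. (2019) on deterministic points. A logarithmic gap remained.

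For unbounded support that supremum is infinite, and the survey of Adcock (2024, Section 7.3) describes the Hermite and Laguerre cases as poorly understood. For log-concave $F$, the usual comparison of $L^4$ and $L^2$ norms of polynomials gives consistency for $k\le c\log n$ with some $c>0$. See Bizeul and Klartag (2025) for this comparison and for related bounds.

The Corollary below closes the logarithmic gap, for convergence in probability and unimodal Jacobi weights. It also gives the sharp constants for the Hermite, Laguerre and general log-concave cases.

The number $1/w_m$ is Bernstein's lower bound for the size of an equal-weight quadrature (see Peled, 2010, Theorem 1.6). The probabilistic step of our upper bound is the symmetrization argument of Rudelson (1999), and the lower bounds use standard changes of measure. The main new ingredient is Lemma 1, an estimate of the Christoffel function that holds for all unimodal densities.

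## 2. Results

Throughout, $C$ and $c$ are positive absolute constants, $\bar F=1-F$, and $\mathcal P_m$ is the space of real polynomials of degree at most $m$. All distributions have finite moments. We call $F$ *unimodal* if it has a density that is nondecreasing to the left of some point and nonincreasing to its right.

For $0<u\le1/3$ define $a<b$ by $F(a)=\bar F(b)=u$, and put
$$\tau_m(u)=\max_{0\ne q\in\mathcal P_m}\frac{\int_{\mathbb R\setminus[a,b]}q^2\,dF}{\int q^2\,dF}.$$
Then $2u\le\tau_m(u)<1$.

**Theorem 1.** *Let $F$ be unimodal, $n\ge3$, $u=1/n$ and $\tau=\tau_m(u)$. Then*
$$\frac{\tau-2/n}{27}\le E\min(\Delta_{n,m},1)\le C\sqrt\tau.\tag{2}$$
*If $G$ is $F$ conditioned on $[a,b]$, then every estimator $\hat\alpha$ based on $n$ observations satisfies*
$$\max_{Q\in\{F,G\}}E_Q\min\{\Delta_m(\hat\alpha,Q),1\}\ge\frac{\tau-2/n}{54}.\tag{3}$$

Thus the sample moments are consistent if and only if $\tau_{m_n}(1/n)\to0$. When they fail, so does every estimator, even if the population is known to be one of the two unimodal distributions $F$ and $G$.

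**Theorem 2.** *Let $F$ be unimodal, $0<u\le1/3$, $0\le l<m<M$ and $\tau=\tau_m(u)$. Then*
$$\tau\le C\left(\frac u{w_M}\right)^{1-m/M},\qquad \frac u{w_l}\le C\tau\left(\frac4{1-\tau}\right)^{m/(m-l)}.\tag{4}$$
*Consequently, for $m=m_n\ge1$ and any fixed $0<\delta<1$,*
$$nw_{\lceil(1+\delta)m\rceil}\to\infty\ \Longrightarrow\ \Delta_{n,m}\xrightarrow{P}0\ \Longrightarrow\ nw_{\lfloor(1-\delta)m\rfloor}\to\infty.\tag{5}$$
*Here $F$ may depend on $n$.*

By Lemma 1(i) below, $w_m$ is within an absolute factor of the smallest of all the Gauss weights.

**Corollary.** *Fix $\delta>0$ and consider the first $k=2m_n$ sample moments.*

1. *For a normal population they are consistent if $k\le(1-\delta)\log n$, and not if $k\ge(1+\delta)\log n$. For a gamma population the same holds with $\frac12\log n$ in place of $\log n$.*
2. *For a beta$(s,t)$ population with $\max(s,t)\ge1$, they are consistent if and only if $k^{2\max(s,t)}=o(n)$.*
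3. *If $\log X_1$ is normal with variance $\sigma^2$, they are consistent if and only if $\sqrt{2\log n}-\sigma k\to\infty$.*
4. *For every unimodal population, consistency requires $k=o(\sqrt n)$.*
5. *For every log-concave density, $k\le(\frac12-\delta)\log n$ is sufficient.*

The uniform and exponential distributions show that parts 4 and 5 are sharp.

For log-concave populations, the sample itself tells how many moments to use. For $0\le M<n$ let
$$\Lambda_M=\max_{i\le n}\ \max_{0\ne q\in\mathcal P_M}\frac{q(X_i)^2}{\sum_jq(X_j)^2}.$$
This is the largest leverage in polynomial regression of degree $M$, a quantity familiar from Huber (1973). Given $\varepsilon,\delta\in(0,1)$, let $\hat M$ be the largest $M$ with $\Lambda_M\le\varepsilon$, or $0$ if there is none. Put $\hat m=\lfloor(1-\delta)\hat M\rfloor$.

**Theorem 3.** *For every log-concave density and every $n$,*
$$E\min(\Delta_{n,\hat m},1)\le C\varepsilon^{1/4}\delta^{-1/2}.\tag{6}$$
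*If $\varepsilon,\delta$ are fixed and the first $2m_n$ sample moments are consistent, then $P\{\hat m\ge\lfloor(1-\delta)m_n\rfloor\}\to1$.*

The last result needs no assumption on the shape of $F$.

**Theorem 4.** *Let $F$ be any distribution, possibly depending on $n$, with at least $m_n+1\ge2$ points of support. If the first $2m_n$ sample moments are consistent, then $m_n\log m_n=o(n)$.*

For the arcsine law this condition is also sufficient (Cohen et al., 2013). That law has $w_m=1/(m+1)$ and $\tau_m(1/n)\le(4m+2)/n$, so unimodality cannot be dropped from (2) or (5).

The proofs use the following classical facts (Szegő, 1975, Chapter 3; Akhiezer, 1965, Chapters 1–2; Borwein and Erdélyi, 1995, Chapter 5). Statements about the right end of the line have mirror images on the left.

Let $p_j$ be the orthonormal polynomials of $F$, with positive leading coefficients. Put
$$K(x,y)=\sum_{j=0}^mp_j(x)p_j(y),\qquad K(x)=K(x,x),\qquad\lambda(x)=1/K(x).$$
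We write $K_m$ when the degree matters. Let $\xi_0<\dots<\xi_m$ be the zeros of $p_{m+1}$, called the nodes, and let $\ell_0,\dots,\ell_m$ be their Lagrange polynomials.

(a) $\lambda(x)$ is the minimum of $\int q^2dF$ over $q\in\mathcal P_m$ with $q(x)=1$. It is attained at $K(x,\cdot)/K(x)$. For a uniform distribution, $K\le(m+1)^2$ on the support.

(b) The Gauss rule $\int P\,dF=\sum_j\lambda(\xi_j)P(\xi_j)$ holds for $P\in\mathcal P_{2m+1}$, and $K=\sum_j\ell_j^2/\lambda(\xi_j)$. The polynomials $p_0,\dots,p_m$ are positive and nondecreasing on $[\xi_m,\infty)$. Hence for $y\ge x\ge\xi_m$ we have $K(y)\ge K(x,y)\ge K(x)$ and $\bar F(x)\le\lambda(x)$.

(c) The Chebyshev–Markov–Stieltjes inequalities give $\lambda(\xi_m)\le\bar F(\xi_{m-1})$, and $|F(y)-\sum_{\xi_j\le y}\lambda(\xi_j)|\le\lambda(y)$ for all $y$.

(d) For all but finitely many $x$, the polynomial $(y-x)K(x,y)$ in $y$ has $m+1$ real zeros. One lies in each interval $(\xi_{j-1},\xi_j)$ and one lies outside $[\xi_0,\xi_m]$.

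(e) Let $\varphi$ map an interval $I$ affinely onto $[-1,1]$. Put $\psi=1$ on $I$ and $\psi=|\varphi|+\sqrt{\varphi^2-1}$ elsewhere. For $q\in\mathcal P_m$ the inequalities of Chebyshev and Markov state that
$$|q|\le\psi^m\max_I|q|,\qquad\max_I|q'|\le2m^2|I|^{-1}\max_I|q|.$$
The Chebyshev polynomial $T_d$ satisfies $|T_d(\varphi)|\le1$ on $I$ and $|T_d(\varphi)|\ge\psi^d/2$ elsewhere.

**Lemma 1.** *Let $F$ be unimodal and $w=w_m$. Then*

(i) *$K\le C/w$ on $[\xi_0,\xi_m]$, and $w\le C/(m+1)^2$;*

(ii) *$\int\min(K,B)^5\,dF\le CB^4$ for every $B\ge1/w$.*

**Proof.** The case $m=0$ is trivial. Let $m\ge1$, let $f$ be the density, and put the mode at $0$. By reflection it is enough to treat the positive half-line. Since $\lambda$ and $F$ are continuous, the exceptional points in (d) may be ignored. Write $N=N(x)$ for the number of nodes greater than $x$.

*Step 1: two elementary bounds.* For $0<s\le1$ we have $f(v)\le f(sv)$, so $\int q(sv)^2dF(v)\le s^{-1}\int q^2dF$. By (a),
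$$\lambda(y)\le(y/x)\lambda(x),\qquad0<x\le y.\tag{7}$$

Next factor $K(x,\cdot)/K(x)=\omega r$, where $\omega(x)=r(x)=1$, the zeros of $\omega$ lie to the left of $x$, and those of $r$ lie to the right. Then $\omega\ge1$ on $[x,\infty)$, and $\deg r\le N$ by (d). The restriction of $F$ to $(x,\infty)$ is a mixture of uniform distributions with left endpoint $x$. So (a) gives
$$\lambda(x)\ge\int_x^\infty r^2\,dF\ge\frac{\bar F(x)}{(N+1)^2},\qquad x>0.\tag{8}$$

*Step 2: many nodes beyond $x$ force a small last weight.* Let $x\ge0$ and $N\ge3$. Put
$$\zeta=\xi_{m-1},\qquad L=\zeta-x,\qquad h=L/N^2,\qquad\gamma=f(x+L/2).$$
We claim that
$$w\le\bar F(\zeta)\le C\{\gamma h+\bar F(x)/N^4\}.\tag{9}$$
The first inequality follows from (c). For the second, let $s=1+\lfloor(2N-5)/10\rfloor\ge N/10$ and
$$R(y)=\{s^{-1}U_{s-1}(1-(\zeta-y)/L)\}^{10},$$
where $U_{s-1}$ is the Chebyshev polynomial of the second kind. Then $\deg R\le2N-5$ and $R\ge1$ on $[\zeta,\infty)$. Since $|U_{s-1}(z)|\le\min\{s,(1-z^2)^{-1/2}\}$ on $[-1,1]$,
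$$R(y)\le C\{1+(\zeta-y)/h\}^{-5},\qquad x\le y\le\zeta.$$

With $\Omega(y)=\prod_{\xi_j\le x}(y-\xi_j)$, consider
$$P(y)=(y-x)\Omega(y)^2(y-\zeta)(y-\xi_m)^2R(y).$$
It has degree at most $2m+1$ and is nonpositive at every node, so $\int P\,dF\le0$. It is nonnegative outside $[x,\zeta]$, and its factor $(y-x)\Omega(y)^2$ increases for $y>x$. Comparing this factor with its value at $\zeta$, we obtain
$$\int_\zeta^\infty(y-\zeta)(y-\xi_m)^2\,dF\le\int_x^\zeta(\zeta-y)(y-\xi_m)^2R(y)\,dF.\tag{10}$$

Let $D=\xi_m-\zeta$. Splitting $[x,\zeta]$ at its midpoint, we bound the right side of (10) by
$$Ch(D+h)^2\int_x^\zeta\{1+(\zeta-y)/h\}^{-2}dF\le Ch(D+h)^2\{\gamma h+\bar F(x)/N^4\}.$$
On the left side, $F$ is a mixture of uniform distributions on intervals $(\zeta,\zeta+z)$. Those with $z<h$ have total mass at most $\gamma h$. The mean of the integrand over $(\zeta,\zeta+z)$ is
$$z(z^2/4-2zD/3+D^2/2)\ge cz(D+z)^2,$$
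because the quadratic form is positive definite. The left side is therefore at least $ch(D+h)^2\{\bar F(\zeta)-\gamma h\}$. This proves (9).

*Step 3: proof of (i).* Since $\gamma L/2\le\bar F(x)$, (9) gives $w\le C\bar F(x)/N^2$. By (c) this also holds for $N=2$. Together with (8), it gives $\lambda(x)\ge cw$ whenever $N\ge2$. At least $m/2$ nodes lie on one side of $0$, so taking $x=0$ also gives $w\le C/(m+1)^2$.

Now let $N=1$. If $x\ge\xi_m/2$, then $K(x)\le2K(\xi_m)$ by (7). Otherwise, note that $\ell_m(y)^2$ and $\ell_j(y)^2/(\xi_m-y)^2$, $j<m$, are nondecreasing on $[\xi_{m-1},\xi_m)$. Then (b) and (7) give $K(x)\le4K(\xi_m/2)\le8K(\xi_m)$. This proves (i).

*Step 4: the set where $\lambda$ is small.* We show that
$$F\{\lambda\le tw\}\le Ct^{9/2}w,\qquad t\ge1.\tag{11}$$
Let $A\ge3$ be a sufficiently large absolute constant. If $x>0$, $\lambda(x)\le tw$ and $N\le At$, then $\bar F(x)\le4A^2t^3w$ by (8). Such points therefore have probability at most $4A^2t^3w$. It remains to consider
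$$\mathcal E=\{x>0:\ \lambda(x)\le tw,\ N(x)>At\}.$$
The constants in the following estimates do not depend on $A$.

For $x\in\mathcal E$, (8) gives $\bar F(x)/N^4\le4w/A^2$. For large $A$, (9) then implies
$$\gamma h\ge cw.\tag{12}$$
Let $I=[x,x+L/2]$. By (8) and (12), $\int_Ir^2\,dy\le tw/\gamma\le Cth$. Hence $\max_I|r|\le C\sqrt t$ by (a), and $\max_I|r'|\le C\sqrt t/h$ by (e). It follows that $r\ge1/2$ on $[x,x+ch/\sqrt t]$, so (8) gives
$$F(x+ch/\sqrt t)-F(x)\le4tw.\tag{13}$$

Let $d=\min(x,L/2)$, and let $Z$ be the number of zeros of $r$ in $(x,x+d]$. All zeros of $r$ exceed $x$, and $r(x)=1$. By (e),
$$2^Z\le r(x-d)\le C\sqrt t\,\exp\sqrt{8d/h}.$$
By (d), at most $Z+1$ nodes lie in $(x,x+d]$. By (7), $\lambda\le2tw$ on $[x,x+d]$. So (12) and (c) give
$$cw\,d/h\le\gamma d\le F(x+d)-F(x)\le2(Z+3)tw\le Ctw\big(\sqrt t+\sqrt{d/h}\big).$$
Thus $d/h\le Ct^2$. For large $A$ this excludes $d=L/2$, since $L/h=N^2>A^2t^2$. Hence $d=x$ and, again for large $A$,
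$$x\le Ct^2h(x)\le\zeta/4,\qquad x\in\mathcal E.\tag{14}$$

Now take $x<y$ in $\mathcal E$. By (12), (14) and (8),
$$\frac{cw\zeta}{h(x)}\le\frac{\gamma(x)\zeta}4\le\bar F(y)\le4N(y)^2tw\le\frac{4tw\zeta}{h(y)}.$$
Therefore $h(y)\le Cth(x)$, and $y\le Ct^3h(x)$ by (14). Since $f$ is nonincreasing, (13) yields $F(y)-F(x)\le Ct^{7/2}\cdot4tw$. As $x$ and $y$ were arbitrary, $F(\mathcal E)\le Ct^{9/2}w$. This proves (11).

*Step 5: proof of (ii).* For $v\le1/w$, (11) says that $F\{K\ge v\}\le Cw(vw)^{-9/2}$. For $v\ge1/w$ we have $F\{K\ge v\}\le C/v$. Indeed, this follows from (11) with $t=1$ as long as $v$ does not exceed the bound in (i). For larger $v$ the set lies outside $[\xi_0,\xi_m]$, and its probability is at most $2/v$ by (b). Integrating these bounds against $5v^4\,dv$ over $(0,B)$ gives (ii). $\square$

Let $\tilde K$ be the kernel of the unnormalized restriction of $F$ to $[a,b]$, and put $B_m=\max\{\tilde K_m(a),\tilde K_m(b)\}$. By (a), $K\le\tilde K$ everywhere.

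**Lemma 2.** *Let $F$ be unimodal, $0<u\le1/3$ and $\tau=\tau_m(u)$. Then*
$$\max_{[a,b]}\tilde K\le CB_m,\qquad\int_a^b\tilde K^5\,dF\le CB_m^4,\tag{15}$$
$$\tilde K(y)\min\{F(y),\bar F(y)\}\le\frac\tau{1-\tau},\qquad y\notin(a,b).\tag{16}$$
*In particular, $uB_m\le\tau/(1-\tau)$.*

**Proof.** The distribution $F$ conditioned on $[a,b]$ is unimodal. Its kernel is $(1-2u)\tilde K$ and its nodes lie in $(a,b)$. By (b), this kernel is at most $B_m$ between each outermost node and the adjacent endpoint. In particular its outermost weights are at least $1/B_m$, and Lemma 1 gives (15).

For $y\ge b$, the polynomial $q=\tilde K(y,\cdot)/\tilde K(y)$ is at least $1$ on $[y,\infty)$. Therefore
$$\bar F(y)\le\int_b^\infty q^2dF\le\frac\tau{1-\tau}\int_a^bq^2dF=\frac\tau{(1-\tau)\tilde K(y)}.$$
The case $y\le a$ is the same. $\square$

**Proof of Theorem 1.** For the upper bound we may assume $\tau\le1/2$, so that $B_m\le2n\tau$. Let $v=(p_0,\dots,p_m)^T$ and
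$$A_i=n^{-1}v(X_i)v(X_i)^T\mathbf 1\{a\le X_i\le b\},\qquad S=\sum_iA_i,\qquad W=n^{-1}\sum_{X_i\notin[a,b]}K(X_i).$$
Since $\|I-ES\|=\tau$,
$$\Delta_{n,m}\le\|S-ES\|+\tau+W.$$
By (16) and the subadditivity of the square root,
$$E\min(W,1)\le E\sqrt W\le2n\int_0^{1/n}\sqrt{2\tau/(ns)}\,ds=4\sqrt{2\tau}.\tag{17}$$

For independent random signs $\epsilon_i$ and fixed symmetric matrices $A_i$, the noncommutative Khintchine inequality (Buchholz, 2001) states that
$$E\operatorname{tr}\Big(\sum\epsilon_iA_i\Big)^8\le105\operatorname{tr}\Big(\sum A_i^2\Big)^4.$$
In our case $A_i^2=\kappa_iA_i$, where $\kappa_i=\operatorname{tr}A_i$. For a unit vector $e$, Hölder's inequality gives
$$\Big(\sum\kappa_i\,e^TA_ie\Big)^4\le\|S\|^3\sum\kappa_i^4\,e^TA_ie.$$
Summing over an orthonormal eigenbasis of $\sum A_i^2$, we get $\operatorname{tr}(\sum A_i^2)^4\le\|S\|^3\sum\kappa_i^5$. By (15), $E\sum\kappa_i^5\le C\tau^4$. Symmetrization and Hölder's inequality now yield
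$$E\|S-ES\|\le2E\Big\|\sum\epsilon_iA_i\Big\|\le C(E\|S\|)^{3/8}\sqrt\tau\le C(1+E\|S-ES\|)^{3/8}\sqrt\tau.$$
The left side is finite, so it is at most $C\sqrt\tau$. This proves the upper bound in (2).

For the lower bounds, take $q$ attaining $\tau$, with $\int q^2dF=1$. Then $\int q^2dG=1-\eta$, where
$$\eta=\frac{\tau-2/n}{1-2/n}\in[\tau-2/n,\,1).$$
The laws of the sample satisfy $F^{\otimes n}\ge(1-2/n)^nG^{\otimes n}\ge G^{\otimes n}/27$.

Put $Y=\hat\alpha(q^2)$. For the sample moments $Y\ge0$, so $\min\{\Delta_m(\hat\alpha,F),1\}\ge(1-Y)_+$. Since $E_G(1-Y)=\eta$, the lower bound in (2) follows. For an arbitrary estimator,
$$\min\{|Y-1|,1\}+\min\{|Y/(1-\eta)-1|,1\}\ge\eta.$$
Integrating against $G^{\otimes n}/27$ gives (3). $\square$

**Proof of Theorem 2.** Apply (e) to the interval spanned by the nodes of the $(M+1)$-point rule, with $d=M-m$. Let $q\in\mathcal P_m$ and $\int q^2dF=1$. By Lemma 1(i) and (e), $q^2\le C\psi^{2m}/w_M$ on the whole line. The Gauss rule gives $\int q^2T_d(\varphi)^2dF\le1$, and hence $\int q^2\psi^{2d}dF\le5$. Splitting the tails according to whether $\psi^2\le\rho$, we find that for every $\rho>0$
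$$\int_{\mathbb R\setminus[a,b]}q^2dF\le C\rho^mu/w_M+5\rho^{-d}.$$
The choice $\rho=(w_M/u)^{1/M}$ gives the first inequality in (4).

For the second, apply (e) to $[a,b]$, with $d=m-l$. Let $\xi$ be a node of the $(l+1)$-point rule and $\ell$ its Lagrange polynomial. By (b), $d\nu=K_l(\xi)\ell^2dF$ is a probability measure with mean $\xi$. The function $\Psi=\max\{1,T_d(\varphi)^2\}$ is convex, and $\ell T_d(\varphi)\in\mathcal P_m$. By Jensen's inequality and the definition of $\tau$,
$$\frac{\psi(\xi)^{2d}}4\le\Psi(\xi)\le\int\Psi\,d\nu\le1+\frac\tau{1-\tau}\int_a^bT_d(\varphi)^2d\nu\le\frac1{1-\tau}.$$
Therefore, by (e) and Lemma 2,
$$K_l(\xi)\le\psi(\xi)^{2l}\max_{[a,b]}K_m\le\left(\frac4{1-\tau}\right)^{l/d}\frac{C\tau}{u(1-\tau)}.$$
This completes the proof of (4). The implications (5) follow from (2) and (4). $\square$

**Proof of the Corollary.** By (b) and (c), $\bar F(\xi_m)\le\lambda(\xi_m)\le\bar F(\xi_{m-1})$. We combine this with the known positions of the classical zeros (Szegő, 1975, Sections 6.31, 6.32 and 8.1).

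For the standard normal law, $\xi_{m-1}\sim\xi_m\sim2\sqrt m$, so $\log w_m\sim-2m$. For a gamma law with unit scale, $\xi_{m-1}\sim\xi_m\sim4m$ and $\xi_0\asymp1/m$, so $\log w_m\sim-4m$. For a beta law, the two nodes nearest to each endpoint are at distance of order $m^{-2}$ from it, so $w_m\asymp m^{-2\max(s,t)}$. Parts 1 and 2 now follow from (5). Part 4 follows from (5) and Lemma 1(i).

For part 3, let $e_j=x^j/\sqrt{\alpha_{2j}}$. The Gram matrix of these functions is the Toeplitz matrix $(\exp\{-\sigma^2(i-j)^2/2\})$. Its symbol is a strictly positive theta function, so its eigenvalues are bounded below in terms of $\sigma$. Let $\Phi$ be the standard normal distribution function and $z_n=\Phi^{-1}(1-1/n)=\sqrt{2\log n}+o(1)$. The two tails contribute
$$\theta_j=\Phi(2j\sigma-z_n)+\Phi(-2j\sigma-z_n)$$
to $\int e_j^2dF$. Hence $\theta_m\le\tau_m(1/n)\le C_\sigma\sum_{j\le m}\theta_j$, with $C_\sigma$ depending only on $\sigma$. So $\tau_m(1/n)\to0$ if and only if $z_n-2m\sigma\to\infty$, and Theorem 1 applies.

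For part 5, take the density $f$ upper semicontinuous, and shift and rescale so that $f(0)=\max f=1$. Put $t=4m+4$ and $J=\{f\ge e^{-t}\}$. Let $z$ be the right endpoint of $J$. If $z$ is not the end of the support, then $z>0$, $f(z)=e^{-t}$, and log-concavity gives
$$(y-z)f(y)\le(y-z)e^{-ty/z}\mathbf 1\{y\ge0\}\qquad\text{for all }y.$$
Multiply by $\ell_m^2$ and integrate. The right side becomes nonpositive by the Gauss–Laguerre rule, since the zeros of the Laguerre polynomial of degree $m+1$ are less than $4m+4$. Thus $\xi_m\le z$, which also holds if $z$ is the end of the support.

The same argument applies on the left, so all nodes lie in $J$. The exponential bounds on the tails also give $1=\int f\le2|J|$. By (a),
$$w_m\ge\frac{e^{-4m-4}}{2(m+1)^2},$$
and part 5 follows from (5). $\square$

**Proof of Theorem 3.** Put $\eta=\sqrt\varepsilon$. We may assume that $\eta\le\delta/2$ and that $\varepsilon$ is below a small absolute constant, since otherwise (6) is trivial. We may also assume $\varepsilon\ge1/n$, since otherwise $\hat m=0$ and $\Delta_{n,0}=0$.

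Let $A=\log(1/\varepsilon)$ and $u=A/n$. Then $1/n\le u\le1/3$ and $uB_0<\eta$. Since $F$ has no atom at $b$, we have $B_j\to\infty$ as $j\to\infty$. Let $M$ be the largest integer with $uB_M<\eta$.

We first show that $\hat M\le M$ with high probability. This is automatic if $M+1\ge n$. Otherwise suppose, by symmetry, that $u\tilde K_{M+1}(b)\ge\eta$, and put $q=\tilde K_{M+1}(b,\cdot)/\tilde K_{M+1}(b)$. Then $q\ge1$ on $[b,\infty)$ and $\int_a^bq^2dF\le u/\eta$.

With probability at least $1-e^{-A}$, some observation exceeds $b$. On this event, the observation outside $[a,b]$ with the largest value of $q^2$ shows that
$$1/\Lambda_{M+1}\le\#\{i:X_i\notin[a,b]\}+\sum_{X_i\in[a,b]}q(X_i)^2.$$
The right side has mean at most $3A/\eta$. By Markov's inequality,
$$P\{\hat M>M\}\le e^{-A}+3A\varepsilon/\eta\le C\varepsilon^{1/4}.\tag{18}$$

If $M=0$, this proves (6). Otherwise let $m=\lfloor(1-\delta)M\rfloor$. We show that
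$$\tau_m(u)\le C\eta/\delta.\tag{19}$$
Put $\mu=f(b)/u$. Log-concavity gives $-f'\le\mu f$ almost everywhere on $[a,b]$, and $\bar F(y)\le ue^{-\mu(y-b)}$ for $y\ge b$. By the reproducing property, integration by parts and the Cauchy–Schwarz inequality,
$$\tilde K_M'(y)=\int_a^b\frac\partial{\partial v}\{\tilde K_M(y,v)^2\}f(v)\,dv\le f(b)\tilde K_M(y,b)^2+\mu\tilde K_M(y)\le(1+\eta)\mu\tilde K_M(y).$$
Hence $\tilde K_M(y)\le(\eta/u)e^{(1+\eta)\mu(y-b)}$ for $y\ge b$.

Apply (e) to $[a,b]$. Multiplying an extremal polynomial by $T_{M-m}(\varphi)$ shows that $\tilde K_M\ge\tilde K_m\psi^{2(M-m)}/4$ outside $[a,b]$. Also $\tilde K_m\le C(\eta/u)\psi^{2m}$ by (15) and (e). Taking the geometric mean of these two bounds on $\tilde K_m$, with weights $m/M$ and $1-m/M$, eliminates $\psi$:
$$\tilde K_m(y)\le C(\eta/u)e^{\theta\mu(y-b)},\qquad y\ge b,\qquad\theta=(1+\eta)m/M\le1-\delta/2.$$
Therefore $\int_b^\infty\tilde K_m\,dF\le C\eta/(1-\theta)\le C\eta/\delta$, and the same holds for the left tail. Since $q^2\le\tilde K_m\int q^2dF$ for $q\in\mathcal P_m$, this proves (19).

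On the event $\{\hat M\le M\}$ we have $\Delta_{n,\hat m}\le\Delta_{n,m}$. As $\tau_m(1/n)\le\tau_m(u)$, (6) follows from (2), (18) and (19).

Finally, suppose that $\Delta_{n,m}\to0$ in probability for $m=m_n$. Then $\tau_m(1/n)\to0$, and $\max_iK(X_i)/n\to0$ in probability by Lemma 2 and (17). When $\Delta_{n,m}<1$ we have $m<n$ and
$$\Lambda_m\le\frac{\max_iK(X_i)}{n(1-\Delta_{n,m})}.$$
Hence $P\{\hat M\ge m_n\}\to1$. $\square$

**Proof of Theorem 4.** Suppose, on the contrary, that $n\le Am\log m$ along a subsequence, for some fixed $A$. Then $m\to\infty$ along it.

With $v=(p_0,\dots,p_m)^T$, the spherical curve $v(x)/|v(x)|$ meets each hyperplane through the origin at most $m$ times. By Crofton's formula (see Edelman and Kostlan, 1995), its length is at most $\pi m$. Divide the line into at most $4(m+1)$ intervals $I_j$ whose images have length at most $1$. Choose $x_j\in I_j$ and put $q_j=K(x_j,\cdot)/\sqrt{K(x_j)}$. Then $\int q_j^2dF=1$, and $q_j^2\ge K\cos^21\ge K/4$ on $I_j$.

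The numbers $\int_{I_j}K\,dF$ are thus at most $4$, and they sum to $m+1$. So at least $(m+1)/8$ of them are at least $1/8$. Hence there is a set $\Gamma$ of at least $m/16$ indices for which
$$\int_{I_j}q_j^2dF\ge1/32,\qquad F(I_j)\le16/m.$$

Fix $0<\varepsilon\le1/2$ with $64A\varepsilon^2\le1/2$. For $j\in\Gamma$ define a probability distribution $F_j$ by
$$dF_j=g_j\,dF,\qquad g_j=\frac{1-\varepsilon\mathbf 1_{I_j}}{1-\varepsilon F(I_j)}.$$
Direct computation gives $\int g_ig_j\,dF\le1$ for $i\ne j$ and $\int g_j^2dF\le1+64\varepsilon^2/m$. The likelihood ratio of the mixture $|\Gamma|^{-1}\sum_jF_j^{\otimes n}$ with respect to $F^{\otimes n}$ therefore has second moment at most
$$1+(16/m)\exp(64\varepsilon^2n/m)\to1.$$
By the Cauchy–Schwarz inequality, the loss $\Delta_m(\hat\alpha,F)$ of the sample moments tends to zero in probability under the mixture as well.

However, $\int q_j^2dF_j\le1-\varepsilon/64$ for large $m$. By Markov's inequality, under each $F_j^{\otimes n}$,
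$$P\{\Delta_m(\hat\alpha,F)\le\varepsilon/128\}\le P\{\hat\alpha(q_j^2)\ge1-\varepsilon/128\}\le\frac{1-\varepsilon/64}{1-\varepsilon/128}<1.$$
This contradiction proves the theorem. $\square$
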